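# The Hoerl–Kennard Theorem and Optimal Generalized Ridge Estimators in High-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ridge estimators for logistic regression are usually justified by a linear-model formula for the mean squared error. That formula fails when the dimension is proportional to the sample size. We prove that the conclusion drawn from it survives. For Gaussian covariates with any covariance of bounded condition number, any direction of the coefficient vector, and throughout the region where the maximum likelihood estimator exists, some positive ridge parameter strictly reduces the squared error. The proof includes an explicit lower bound showing that the Sur–Candès inflation factor always exceeds one. We also find the exact limiting error of every continuous shrinkage rule in the eigenbasis of the fitted information matrix. A data-driven generalized ridge estimator attains the smallest such error without knowledge of the covariance or the signal.

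***Keywords*:** logistic regression, generalized ridge estimator, high dimensional data, observed information, risk estimation

**MSC:** 62J07, 62J12, 62F12, 60B20

## 1. Introduction

Hoerl and Kennard [2] proved that in a linear model, whatever the design and the coefficients, some positive ridge parameter gives a smaller mean squared error than least squares. Schaefer, Roi and Wolfe [3] carried the estimator over to logistic regression by shrinking the maximum likelihood estimator (MLE) through the fitted information matrix $X^\top WX$; see also [4, 5]. Comparisons with the MLE in fixed dimension appear in [6, 7].

Fang and Nie [1] give each eigenvector of $X^\top WX$ its own ridge parameter. Their Theorem 2 asserts that, in high dimensions, generalized ridge improves on ridge and ridge improves on the MLE. Their proof takes the MLE to be unbiased with covariance $(X^\top WX)^{-1}$ and treats $W$ as nonrandom.

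These premises fail when $p/n$ has a positive limit. For Gaussian covariates the MLE then exists only below a phase transition [9], and it is centered at a multiple $\alpha\beta$ of the truth [8, 10]. Numerical solutions give $\alpha>1$, but we know of no earlier proof. The error of penalized likelihood estimators is characterized by fixed-point equations [11, 12], which do not make it evident whether a positive penalty helps. They also do not cover the estimators of [1, 3], which depend on how the MLE is aligned with the eigenvectors of its own Hessian. That Hessian has been studied at points independent of the data [13], and its eigenvalue distribution at a minimizer has been obtained by the Kac–Rice method [14, 15].

The sign of the ridge effect is not automatic. For a Poisson sample with log-mean $\beta$, conditioned on a positive total, the delta method gives $(3\beta-2)e^{-2\beta}/n+o(1/n)$ for the derivative of the mean squared error of estimator (2) below at $\lambda=0$. A small penalty is therefore harmful when $\beta>2/3$.

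This paper makes two contributions. First, we prove the Hoerl–Kennard theorem for logistic regression in proportional dimension, both for the estimator of [3] and for the penalized likelihood estimator of [4]. Second, we derive the correct error formula for generalized ridge estimators, estimate it from the data, and attain its minimum.

Section 2.1 contains the error formula and the Hoerl–Kennard theorem. Section 2.2 treats the data-driven choice of ridge parameters. The paper is theoretical, and all proofs are in the Appendix.

## 2. Methodology and theoretical results

Let $(X_i,Y_i)$, $i\le n$, be independent with $Y_i\in\{0,1\}$ and
$$P(Y_i=1\mid X_i)=\mu(X_i^\top\beta),\qquad \mu(t)=1/(1+e^{-t}).$$
Let $\hat\beta$ be the MLE, $W=\mathrm{diag}\{\mu'(X_i^\top\hat\beta)\}$, and
$$H=X^\top WX/n=Q\,\mathrm{diag}(d_1,\dots,d_p)\,Q^\top .$$
The generalized ridge estimator with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ is
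$$\hat\beta^\Lambda=(H+Q\Lambda Q^\top)^{-1}H\hat\beta=f(H)\hat\beta,\qquad f(d_j)=\frac{d_j}{d_j+\lambda_j}.\tag{1}$$
We call $f$ its filter. Ordinary ridge has the filter $f_\lambda(x)=x/(x+\lambda)$:
$$\hat\beta^\lambda=(H+\lambda I)^{-1}H\hat\beta .\tag{2}$$
We write $\tilde\beta^\lambda$ for the minimizer of the average negative log-likelihood plus $\lambda\|\cdot\|^2/2$. The MLE fails to exist with positive probability, so we compare limits in probability of squared errors.

**Assumption 1.** $X_i\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, $\beta^\top\Sigma\beta=\gamma^2>0$ is fixed, and $p/n\to\kappa\in(0,1)$.

**Assumption 2.** The spectral measure of $\Sigma$ at the unit vector $\Sigma^{1/2}\beta/\gamma$ converges weakly to $\pi_1$. The eigenvalue distribution of $\Sigma$ converges weakly to $\pi_2$.

Let $\varphi_v$ be the $N(0,v)$ density. Let $S$ have density $2\mu(s)\varphi_{\gamma^2}(s)$, and let $Z\sim N(0,1)$ be independent of $S$. Given $(\alpha,\sigma,\chi)$, define random variables by
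$$\omega=\alpha S+\sigma Z,\qquad u=\omega+\chi R,\qquad R=\mu(-u),\qquad w=R(1-R),\qquad e=u-\alpha S .$$

**Assumption 3.** There are $\alpha\in\mathbb R$ and $\sigma,\chi>0$ such that
$$E[SR]=0,\qquad \chi^2E[R^2]=\kappa\sigma^2,\qquad E\frac{\chi w}{1+\chi w}=\kappa .\tag{3}$$

The constant $C_0$ is arbitrary, and no sparsity is required. Assumption 2 always holds along subsequences. System (3) is that of [8], with $\sigma^2=\kappa\sigma_\star^2$ and $\chi=\lambda_\star$. It is solvable exactly below the phase transition for existence of the MLE [16], so Assumption 3 covers that whole region.

### 2.1 *The error of generalized ridge estimators*

For $\lambda\ge0$, let $\chi_\lambda,m_\lambda>0$ solve
$$m_\lambda=E\frac{w}{1+\chi_\lambda w},\qquad \chi_\lambda m_\lambda=\kappa\int\frac{t\,\pi_2(dt)}{t+\lambda/m_\lambda}.\tag{4}$$
As a function of $\chi_\lambda$, the left side of the second equation increases from 0 to 1 with positive derivative, and the right side is nonincreasing. So the solution is unique and analytic in $\lambda$, and $\chi_0=\chi$. Put $U=(S/\gamma,\,e/\sigma)^\top$, $q_\lambda=1/(1+\chi_\lambda w)$, and
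$$\Theta_\lambda=E[wq_\lambda UU^\top]+\chi_\lambda\frac{E[wq_\lambda RU]\,E[wq_\lambda RU]^\top}{E[q_\lambda R^2]},\tag{5}$$
$$A_\lambda=\mathrm{diag}(a_1,a_2),\qquad a_j=\int\frac{\pi_j(dt)}{\lambda+m_\lambda t},\qquad k=\binom{\alpha\gamma}{\sigma},\qquad k_0=\binom{\gamma}{0}.$$

**Theorem 1** Under Assumptions 1–3, there is a unique measure $\nu$, compactly supported in $(0,\infty)$ and with values in the $2\times2$ positive semidefinite matrices, such that for all $\lambda\ge0$
$$\int\frac{x}{x+\lambda}\,\nu(dx)=\Gamma(\lambda):=\Big[\lambda\Theta_\lambda^{-1}+\frac{A_\lambda^{-1}-\lambda I}{m_\lambda}\Big]^{-1}.\tag{6}$$
For every continuous $f:(0,\infty)\to\mathbb R$, in probability,
$$\|f(H)\hat\beta-\beta\|^2\to L(f):=\int\big(f(x)k-k_0\big)^\top\nu(dx)\,\big(f(x)k-k_0\big).$$

Among filters with values in $[0,1]$, the functional $L$ is minimized by the Radon–Nikodym derivative $d(k_0^\top\nu k)/d(k^\top\nu k)$, truncated to $[0,1]$. We write $L^*$ for the minimum, which is also the infimum over continuous filters with values in $[0,1]$.

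**Theorem 2** Under Assumptions 1–3:

(i) $\alpha>1$, and
$$\alpha(\alpha-1)>\frac{3\chi}{32}>\frac{3\kappa}{8(1-\kappa)} .$$

(ii) There are $\lambda_*,c_*>0$, depending only on $\kappa,\gamma,C_0$, such that for each fixed $\lambda\in(0,\lambda_*]$, with probability tending to one,
$$\max\big\{\|\hat\beta^\lambda-\beta\|^2,\ \|\tilde\beta^\lambda-\beta\|^2\big\}\le\|\hat\beta-\beta\|^2-c_*\lambda .$$

Part (ii) is the Hoerl–Kennard theorem. It does not follow from $\alpha>1$ alone. Ridge moves the estimate in the direction $-H^{-1}\hat\beta$, and the dependence of $H$ on $\hat\beta$ couples signal and noise through the off-diagonal entry of $\Theta_0$. The proof bounds this coupling and shows that the inflation guaranteed by (i) always outweighs it.

**Remark 1** By a linear change of coordinates, (ii) extends to any quadratic penalty with eigenvalues bounded away from zero and infinity, with the error measured in the same norm. We do not treat non-Gaussian covariates, an intercept, or the region where the MLE does not exist.

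### 2.2 *Data-driven choice of the ridge parameters*

Only the inner product $\beta^\top f(H)\hat\beta$ is needed to compare filters. We estimate it without estimating $\Sigma$.

Put $\hat u_i=(2Y_i-1)X_i^\top\hat\beta$ and $\hat R_i=\mu(-\hat u_i)$. Let $\hat\chi_\lambda$ solve
$$\sum_i\frac{\hat\chi_\lambda W_{ii}}{1+\hat\chi_\lambda W_{ii}}=\mathrm{tr}\,H(H+\lambda I)^{-1}.$$
In the spirit of [17, 18], set
$$\hat\sigma^2=\frac{\hat\chi_0^2}{p}\sum_i\hat R_i^2,\qquad \hat\omega_i=\hat u_i-\hat\chi_0\hat R_i,\qquad \hat k_1^2=\frac1n\sum_i\hat\omega_i^2-\hat\sigma^2 .$$
Let $\hat\gamma$ solve $E[Z\tanh(\hat\gamma Z/2)]=\sum_i\hat\omega_i/(n\hat k_1)$, and put $\hat\alpha=\hat k_1/\hat\gamma$. Substituting these estimates in (5) gives $\hat\Theta_\lambda$. Let $\hat o(\lambda)\in\mathbb R^2$ solve
$$\hat k_1o_1+\hat\sigma o_2=\hat\beta^\top\hat\beta^\lambda,\qquad \lambda(\hat\Theta_\lambda^{-1}o)_2+\frac{n\hat\chi_\lambda}{\mathrm{tr}(H+\lambda I)^{-1}}\,o_2=\hat\sigma .\tag{7}$$

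Enumerate the nonnegative rationals as $s_0=0,s_1,\dots$ and fix an integer $J$. Keep the indices $j\le J$ for which the determinant of (7) at $\lambda=s_j$ is at least $1/J$ in absolute value. Over these indices, consider the filters $f=\sum_jc_jf_{s_j}$ with $|c_j|\le J$ and $0\le f(d_i)\le1$ for all $i$. Let $\hat f_J$ minimize
$$\|f(H)\hat\beta\|^2-2\hat\gamma\sum_jc_j\,\hat o_1(s_j).\tag{8}$$
This is a convex quadratic program. Its solution gives an estimator of the form (1) with ridge parameters in $[0,\infty]$.

**Theorem 3** Under Assumptions 1–3:

(i) $\hat\gamma\,\hat o_1(\lambda)-\beta^\top\hat\beta^\lambda\to0$ in probability, for every $\lambda\ge0$ outside a discrete subset of $(0,\infty)$.

(ii) For every $\varepsilon>0$ and every sufficiently large fixed $J$, with probability tending to one,
$$\|\hat f_J(H)\hat\beta-\beta\|^2\le L^*+\varepsilon .$$
Moreover, $L^*\le\inf_{\lambda>0}L(f_\lambda)<L(1)$.

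The ordering asserted in [1] therefore holds in this model. The improvement over the MLE is strict, and it is achieved by an estimator computed from the data.

## Appendix

Below, "whp" means with probability tending to one, and $c,C>0$ depend only on $\kappa,\gamma,C_0$. On $\mathbb R^n$ we write $\langle x,y\rangle_n=x^\top y/n$, with norm $\|\cdot\|_n$.

Put $q=q_0$ and $B=wq$. Regarding $u,R,B$ as functions of $\omega$, we have
$$u'=q,\qquad R'=-B,\qquad B'=-Bq^2\tanh(u/2),\qquad \frac RB=\frac1{1-R}+\chi R .\tag{9}$$
In particular, $R$ is log-concave. Gaussian integration by parts and (3) give
$$EB=\kappa/\chi,\qquad E[ZR]=-\sigma\kappa/\chi,\qquad E[uR]=0 .\tag{10}$$

Let $G$ have rows $g_i=(2Y_i-1)\Sigma^{-1/2}X_i$. Put $b_0=\Sigma^{1/2}\beta$, $M=\Sigma^{-1}$ and $K=G^\top WG/n$. Then $\hat b=\Sigma^{1/2}\hat\beta$ minimizes $\ell(Gb)$, where $\ell(\mathbf u)=n^{-1}\sum_i\log(1+e^{-u_i})$.

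The entries of $\mathbf S=Gb_0$ are independent copies of $S$. The restriction $G_\perp$ of $G$ to $b_0^\perp$ is standard Gaussian and independent of $\mathbf S$. Write $\hat b=\alpha_nb_0+\sigma_n\bar v$, with $\sigma_n\ge0$ and $\bar v$ a unit vector in $b_0^\perp$. By rotational invariance, $\bar v$ is uniformly distributed.

The first lemma is a version of the main result of [8]. We prove it because we also need the law of the fitted values.

**Lemma 1** (a) The MLE exists whp. In probability, $(\alpha_n,\sigma_n)\to(\alpha,\sigma)$, and the empirical law of $(S_i,\hat u_i)$ converges to the law of $(S,u)$ in the quadratic Wasserstein distance.

(b) Whp, $\|G\|\le C\sqrt n$, and $n^{-1}\sum_{j\ne i}\mu'(g_j^\top b)g_jg_j^\top\succeq cI$ for all $i$ and all $b$ with $\|b-\hat b\|\le1$.

**Proof** (a) We use the convex Gaussian min-max theorem [19, 20]. For compact $\mathcal D$ and continuous $\psi$, let
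$$\Phi=\min_{(v,z)\in\mathcal D}\max_{\|\xi\|\le1}\{\xi^\top G_\perp v+\psi(v,z,\xi)\}.$$
Let $\phi$ be the same expression with $\xi^\top G_\perp v$ replaced by $\|v\|\mathbf Z^\top\xi+\|\xi\|\mathbf h^\top v$, where $\mathbf Z,\mathbf h$ are independent standard Gaussian vectors. Then $P(\Phi<t)\le2P(\phi\le t)$. If $\mathcal D$ is convex and $\psi$ is convex-concave, also $P(\Phi>t)\le2P(\phi\ge t)$.

Condition on $\mathbf S$, and minimize $\ell(\mathbf u)+\|\mathbf u-a\mathbf S-G_\perp v\|_n$ over $|a-\alpha|\le1$, $\|v\|\le\sigma+1$, $\|\mathbf u\|_n\le C$. Since $\ell$ is 1-Lipschitz for $\|\cdot\|_n$, this is whp the likelihood problem restricted to these $(a,v)$. The comparison objective is
$$\ell(\mathbf u)+\big(\|\mathbf d\|_n-\mathbf h^\top v/\sqrt n\big)_+,\qquad \mathbf d=\mathbf u-a\mathbf S-\|v\|\mathbf Z .$$
Form $\mathbf u^*$ and $\mathbf R^*$ coordinatewise from $\omega_i=\alpha S_i+\sigma Z_i$. At $(\alpha,\sigma\mathbf h/\|\mathbf h\|,\mathbf u^*)$ the objective tends to $\ell^*=E\log(1+e^{-u})$.

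Let $\Delta$ be the Bregman divergence of $\ell$ from $\mathbf u^*$. Put $x=\|\mathbf d\|_n-\sqrt\kappa\|v\|$ and $\varrho=\|\mathbf R^*\|_n$, so that $\varrho\to\sigma\sqrt\kappa/\chi\in(0,1)$. By (3) and (10), the objective is uniformly at least
$$\ell^*+\Delta(\mathbf u)+\big(\varrho\|\mathbf d\|_n-\langle\mathbf R^*,\mathbf d\rangle_n\big)+(x_+-\varrho x)-o_P(1).$$
The three terms after $\ell^*$ are nonnegative. If the last two of them are small, then $\mathbf u$ is close to $a\mathbf S+t(\mathbf u^*-\alpha\mathbf S)$, where $t=\|v\|/\sigma$. At such points the Lipschitz function $\Delta$ converges uniformly to a continuous function of $(a,t)$. This limit vanishes only at $(\alpha,1)$, because $S$ and $e$ are orthogonal and nonzero.

Consider the closed set where $(a,\|v\|)$, or the empirical law of $(S_i,u_i)$, is at least $\varepsilon$ from the claimed limit. On this set the comparison objective exceeds $\ell^*$ by a positive constant, whp. The two comparison inequalities show that the restricted minimizer avoids it. The minimizer is therefore interior, and so it is the MLE.

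(b) Up to row signs, $G$ is standard Gaussian. For small $\varepsilon$, the Gaussian singular value bound and a union bound show that whp every submatrix with at least $(1-2\varepsilon)n$ rows has least singular value at least $c\sqrt n$. Since $\|Gb\|_n\le C$, at most $\varepsilon n$ of the numbers $|g_j^\top b|$ exceed $C/\sqrt\varepsilon$. On the remaining rows $\mu'$ is bounded below. □

We next condition on the fit. To avoid singular conditioning, replace $\hat b$ by the solution of $\nabla_b\ell(Gb)=\varepsilon_n\zeta$, where $\zeta$ is an independent standard Gaussian vector. Choose $\varepsilon_n\le1/n$ so small that whp this solution exists and lies within $n^{-2}$ of the MLE. This preserves Lemma 1, the uniformity of $\bar v$, and every limit below, so we keep the same notation.

Let $E_1=[b_0/\gamma,\bar v]$, and complete it to an orthogonal matrix $[E_1,E_2]$. Put
$$\mathbf U=GE_1,\qquad \Omega=\big(I+\hat R\hat R^\top/(n\varepsilon_n)^2\big)^{-1}.$$
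Both $W$ and $\Omega$ are functions of $(\hat b,\mathbf U)$. Define $\Xi$ by
$$G=\mathbf UE_1^\top+\Omega^{1/2}\,\Xi\, E_2^\top .\tag{11}$$

**Lemma 2** Let $P_1$ be the conditional law of $\Xi$ given $(\hat b,\mathbf U)$, and let $P_0$ be the standard Gaussian law. Whp, $\mathrm{KL}(P_1\|P_0)\le C$. Consequently, for every event $\mathcal A$,
$$P_1(\mathcal A)\le\frac{C+\log2}{\log(1/P_0(\mathcal A))}.\tag{12}$$

**Proof** The gradient map is a diffeomorphism onto its image. Hence $(G,\hat b)$ has density proportional to
$$p(G)\exp\{-\|G^\top\hat R\|^2/(2n^2\varepsilon_n^2)\}\det K,$$
where $p(G)$ is the density of $G$. This is the change of variables behind the Kac–Rice formula. Taking a Schur complement in $K$ gives
$$\frac{dP_1}{dP_0}\propto\det(\Xi^\top D\Xi),\qquad D=\Omega^{1/2}\big[W-W\mathbf U(\mathbf U^\top W\mathbf U)^{-1}\mathbf U^\top W\big]\Omega^{1/2}.$$
Since $0\preceq D\preceq I/4$, the squared gradient of $\log\det(\Xi^\top D\Xi)$ is at most $\mathrm{tr}(\Xi^\top D\Xi)^{-1}$.

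Let $l=p-2$. Let $\delta_1\ge\dots\ge\delta_n$ be the eigenvalues of $D$, and let $\mathsf e_j$ be their elementary symmetric polynomials. By Cauchy–Binet, $E_{P_0}\det(\Xi^\top D\Xi)=l!\,\mathsf e_l$. The Gaussian logarithmic Sobolev inequality [21] states that $\mathrm{KL}(P_1\|P_0)\le\frac12E_{P_1}\|\nabla\log(dP_1/dP_0)\|^2$. Together with Cramer's rule, it gives
$$2\,\mathrm{KL}(P_1\|P_0)\le E_{P_1}\mathrm{tr}(\Xi^\top D\Xi)^{-1}=\frac{\mathsf e_{l-1}}{\mathsf e_l}\le\frac{l}{\sum_{j\ge l}\delta_j}.$$
The matrix $D-W$ has rank at most 4, so the last denominator is at least $cn$ whp, by Lemma 1(a). Inequality (12) is the usual entropy bound. □

The next lemma is a standard deterministic equivalent; compare [22].

**Lemma 3** Let $\Xi$ be $n\times l$ standard Gaussian with $l\le n$. Let $0\preceq D\preceq I$, and let $A$ be symmetric with eigenvalues bounded below by a positive constant. Put
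$$\mathcal G=(A+\Xi^\top D\Xi/n)^{-1},\qquad \bar\chi=E\,\mathrm{tr}\,\mathcal G/n,\qquad \bar m=\mathrm{tr}\,D(I+\bar\chi D)^{-1}/n .$$
Then $\bar\chi-\mathrm{tr}(A+\bar mI)^{-1}/n\to0$. Uniformly over unit vectors $a$ and $t$, the following tend to zero in $L^2$:
$$a^\top[\mathcal G-(A+\bar mI)^{-1}]a,\qquad t^\top\Xi\mathcal Ga/\sqrt n,\qquad t^\top[\Xi\mathcal G\Xi^\top/n-\bar\chi(I+\bar\chi D)^{-1}]t .$$

**Proof** Rotate so that $A$ and $D$ are diagonal. The three forms and $\mathrm{tr}\,\mathcal G/n$ have gradients of order $n^{-1/2}(1+\|\Xi\|/\sqrt n)^3$. Their variances are therefore $O(1/n)$, by the Gaussian Poincaré inequality. Sign changes of rows and columns show that $E\,\Xi\mathcal G=0$, and that $E\,\mathcal G$ and $E\,\Xi\mathcal G\Xi^\top$ are diagonal.

Deleting row $i$ and applying the Sherman–Morrison formula gives
$$(\Xi\mathcal G\Xi^\top/n)_{ii}=\bar\chi/(1+\bar\chi D_{ii})+o(1)$$
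in $L^1$, uniformly in $i$. If $\xi_j$ is column $j$ and primes denote its deletion, then
$$1/\mathcal G_{jj}=A_{jj}+\xi_j^\top(D-D\Xi'\mathcal G'\Xi'^\top D/n)\xi_j/n .$$
The matrix in parentheses lies between $0$ and $D$, is independent of $\xi_j$, and differs from its unprimed version by rank one. Its normalized trace is therefore $\bar m+o(1)$. Hence $E\,\mathcal G_{jj}=(A_{jj}+\bar m)^{-1}+o(1)$ uniformly in $j$. □

**Proof of Theorem 1** Fix $\lambda>0$, and write $m,\Theta$ for $m_\lambda,\Theta_\lambda$. Condition on $(\hat b,\mathbf U)$ and work under $P_0$. In the basis $[E_1,E_2]$,
$$K=\begin{pmatrix}\mathbf U^\top W\mathbf U/n&T^\top\Xi/\sqrt n\\ \Xi^\top T/\sqrt n&\Xi^\top D\Xi/n\end{pmatrix},\qquad D=\Omega^{1/2}W\Omega^{1/2},\quad T=\Omega^{1/2}W\mathbf U/\sqrt n .$$
Apply Lemma 3 with $A=\lambda E_2^\top ME_2$. By Lemma 1 and uniqueness in (4), $(\bar\chi,\bar m)\to(\chi_\lambda,m)$. The Woodbury identity gives
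$$\mathbf U^\top W\mathbf U/n-\bar\chi\,T^\top(I+\bar\chi D)^{-1}T=\mathbf U^\top(W^{-1}+\bar\chi\Omega)^{-1}\mathbf U/n .$$
Here $\Omega=I-(1-o(1))\hat R\hat R^\top/\|\hat R\|^2$. By Sherman–Morrison and Lemma 1, the right side tends to $\Theta$.

Insert these limits in the block inverse formula for $K+\lambda M$. Uniformly over bounded vectors, its inverse has asymptotically the same quadratic forms as the inverse of $\lambda M+E_1\Theta E_1^\top+mE_2E_2^\top$. By (12), this also holds under $P_1$.

Put $F=\Sigma^{-1/2}E_1$, so that $F^\top\Sigma F=I$. We have shown that $(H+\lambda I)^{-1}$ is equivalent, in this sense, to
$$\mathcal T=\big(\lambda I+m\Sigma+\Sigma F(\Theta-mI)F^\top\Sigma\big)^{-1}.$$
Averaging over an orthonormal basis also gives
$$\mathrm{tr}(H+\lambda I)^{-1}/p\to a_2 .\tag{13}$$

Let $O=F^\top(I-\lambda\mathcal T)F$ and $A_n=F^\top\Sigma(\lambda I+m\Sigma)^{-1}F$. Multiply the identity $\mathcal T^{-1}\mathcal TF=F$ on the left, first by $F^\top$ and then by $F^\top\Sigma(\lambda I+m\Sigma)^{-1}$. This gives
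$$O=\Theta F^\top\Sigma\mathcal TF,\qquad \lambda A_n\Theta^{-1}O+(I-\lambda A_n)O/m=A_n .$$
Since $\bar v$ is uniform, $A_n\to A_\lambda$. Hence $F^\top f_\lambda(H)F\to\Gamma(\lambda)$.

By Lemma 1(b), the spectrum of $H$ lies in $[c,C]$ whp. The functions $f_\lambda$ span a dense subspace of the continuous functions on $[c,C]$, by uniqueness of Stieltjes transforms. So the spectral measure of $H$ at the columns of $F$ converges to a unique $\nu$ satisfying (6), with $\lambda=0$ following by continuity. Finally, $\beta=Fk_0$ and $\hat\beta=F(k+o_P(1))$. □

**Proof of Theorem 2 (i)** If $\alpha\le0$, then $E[R\mid S]$ is positive and nondecreasing in $S$. Since $ES>0$, this would give $E[SR]>0$. So $\alpha>0$, and we put $\theta=1/(2\alpha)$.

*A Gaussian mixture.* The density of $S$ is $e^{s/2}\,\mathrm{sech}(s/2)\,\varphi_{\gamma^2}(s)$, and $\mathrm{sech}(s/2)$ is a mixture of the functions $e^{-xs^2/2}$, $x>0$ [23]. So there is a random variable $\tau$ with
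$$S\mid\tau\sim N(\tau^2/2,\ \tau^2).\tag{14}$$
Put $v=\alpha^2\tau^2+\sigma^2$. Given $\tau$, the density of $\omega$ is proportional to $e^{\theta\omega}\varphi_v(\omega+\theta\sigma^2)$, and
$$E[S\mid\omega,\tau]=\alpha\tau^2(\omega+\theta\sigma^2)/v .$$
Let $h(\omega)=e^{\theta\omega}R(\omega)$ and
$$I_1(b)=\int\varphi_v(\omega+b)\,uh\,d\omega,\qquad I_2(b)=\int\varphi_v(\omega+b)(\omega+b)h\,d\omega=v\int\varphi_v(\omega+b)h'\,d\omega .$$
Then $E[uR\mid\tau]$ and $E[SR\mid\tau]$ have the signs of $I_1(\theta\sigma^2)$ and $I_2(\theta\sigma^2)$, respectively.

The function $uh$ changes sign once, from negative to positive. By log-concavity, $h'$ changes sign at most once, from positive to negative. Since Gaussian likelihood ratios are monotone:

- $I_1(\chi/2)>0$ implies $I_1(b)>0$ for all $b\le\chi/2$;
- $I_2(\chi/2)>0$ implies $I_2(b)>0$ for all $b\ge\chi/2$.

But $E[uR]=E[SR]=0$. So $I_1(\chi/2)$ and $I_2(\chi/2)$ cannot both be positive for every $v$.

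*Reduction to one integral.* The function $t(u)=\omega+\chi/2=u+(\chi/2)\tanh(u/2)$ is odd. Put
$$\Delta(u)=\frac{\sinh(\theta t(u)-u/2)}{\cosh(u/2)} .$$
Up to positive constants, $I_1(\chi/2)$ and $I_2(\chi/2)$ are the integrals of $u\Delta(u)$ over $u>0$ against the weights $\varphi_v(t)t'$ and $\varphi_v(t)t't/u$. Both weights are positive and decreasing.

If $\theta\ge1/2$, then $\Delta>0$, which is a contradiction. Hence $\alpha>1$.

For $\theta<1/2$, the function $\theta t(u)-u/2$ is concave on $u>0$ and vanishes at 0. So $\Delta$ changes sign at most once, from positive to negative, and we must have $\int_0^\infty u\Delta(u)\,du\le0$. Substituting $x=\mu(u)$ shows that this integral is a positive multiple of
$$\int_0^1\log\frac{x}{1-x}\;x^{\theta-1}(1-x)^{-\theta}e^{\theta\chi x}\,dx .$$
Expand the exponential. With $\psi$ the digamma function and $(\theta)_j$ the rising factorial, we obtain
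$$\mathcal S:=\theta\sum_{j\ge0}\frac{(\theta\chi)^j(\theta)_j}{(j!)^2}\,[\psi(\theta+j)-\psi(1-\theta)]\le0 .\tag{15}$$

*Evaluation.* Put $y=\theta^2\chi$ and $z=\pi\theta\cot\pi\theta\in(0,1)$. All terms with $j\ge1$ are positive and increasing in $y$. The first four terms, the reflection formula for $\psi$, and $\theta<1/2$ give
$$\mathcal S\ge-z+y(1-z)+\frac{y^2}{4}(4-3z)+\frac{2y^3}{9}.$$
The Becker–Stark inequality [24] states that $x\cot x<(\pi^2-4x^2)/8$ on $(0,\pi/2)$. Thus $z\le\frac54(1-4\theta^2)$. At $y=\frac83(1-2\theta)$ this reads $z\le\frac{15}{16}y(1-\frac3{16}y)$, and then
$$\mathcal S/y\ge\tfrac1{16}+y\,(0.23-0.31y+0.13y^2)>0,$$
because the quadratic has negative discriminant.

So (15) forces $y<\frac83(1-2\theta)$, which is $\alpha(\alpha-1)>3\chi/32$. Finally, $w<1/4$ almost surely, so (3) gives $\chi/4>\kappa/(1-\kappa)$. □

The next lemma bounds the coupling between signal and noise.

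**Lemma 4** The correlation $\rho=(\Theta_0)_{12}/\sqrt{(\Theta_0)_{11}(\Theta_0)_{22}}$ satisfies
$$(2\alpha-1)\rho<2\sqrt{\alpha(\alpha-1)} .$$

**Proof** Let $\bar E[\cdot]=E[B\,\cdot]/EB$. Inner products, norms $|\cdot|$ and angles in this proof refer to $\bar E$. Put $r=\chi/4$, $\delta=r/(1+r)$, and $\Upsilon=q^2\tanh(u/2)$, which is increasing in $\omega$.

Given $\tau$ in (14), the variable $\omega+\chi/2$ is normal with positive mean. It is an odd increasing function of $u$, while $B$ is even in $u$. Therefore
$$\bar E[\Upsilon\mid\tau]\ge0,\qquad \bar Eu\ge0,\qquad \bar ER\le1/2 .\tag{16}$$

*Step 1: a bound on $\langle S,e\rangle$.* Since $e=\sigma Z+\chi R$, integration by parts in $Z$ and (9) give
$$\bar E[e\mid S]=\bar E[\chi R-\sigma^2\Upsilon\mid S].$$
The integrand decreases in $\omega$, and the conditional law of $\omega$ increases with $S$ in likelihood ratio order. By Chebyshev's association inequality, $\langle S,e\rangle\le\bar e\,\bar ES$, where $\bar e=\bar Ee\le\chi\bar ER$.

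The two factors cannot both be negative, because $\alpha\bar ES+\bar e=\bar Eu\ge0$. So either $\langle S,e\rangle\le0$, or both factors are positive. Steps 2 and 3 treat the second case.

*Step 2: two bounds on $\bar e$.* We claim that
$$\bar e^2\le\delta\sigma^2,\qquad \bar e\le4\alpha\delta .\tag{17}$$
By (3), (9) and $R(1-R)\le1/4$,
$$\sigma^2=\chi\,\bar E\Big[\frac R{1-R}+\chi R^2\Big]\ge\chi(4+\chi)(\bar ER)^2 .$$
This gives the first bound.

For the second, if $1+r\le2\alpha$, then $\bar e\le2r\le4\alpha\delta$. Otherwise $4\alpha\delta>4\alpha-2$. Integration by parts in $S$ turns $E[SR]=0$ into
$$\alpha EB=E[\mu(-S)R].$$
Under the law tilted by $R$, the variable $S$ is log-concave with mean zero. So is its sum with an independent standard logistic variable. A centered log-concave variable is nonpositive with probability at least $\exp(-1)>1/3$ (Grünbaum's inequality, [25, Lemma 5.4]). Thus $\alpha EB\ge ER/3$. By (9),
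$$1+\chi\bar ER\le ER/EB\le3\alpha .$$
Hence $\bar e\le3\alpha-1\le4\alpha-2$, which proves (17).

*Step 3: the angle between $S$ and $e$.* Let $\phi=S-E[S\mid\omega,\tau]$. Given $\tau$, it is centered and independent of $\omega$, with variance $V_\tau=(\tau^{-2}+\alpha^2/\sigma^2)^{-1}$. This remains true under $\bar E$. With $V=\bar EV_\tau$,
$$\langle\phi,S\rangle=|\phi|^2=V,\qquad \langle\phi,e\rangle=-\alpha V .$$
Let $s_\tau=(\bar E[S\mid\tau])_+$ and $s=\bar Es_\tau\ge\bar ES$. Integration by parts and (16) give
$$\bar E[S\mid\tau]=\tau^2\big(\tfrac12-\alpha\bar E[\Upsilon\mid\tau]\big)\le\tau^2/2 .$$
By the Cauchy–Schwarz inequality,
$$s^2/V\le\bar E[s_\tau^2/V_\tau]\le s/2+\alpha^2|S|^2/\sigma^2 .\tag{18}$$

Put $\eta=s\bar e/(\alpha V)$, $\xi=S+\eta\phi$, and $x=\eta V/|S|^2$. By Step 1, $\langle\xi,e\rangle\le0$. By (17) and (18),
$$\tan^2\angle(S,\xi)\le\frac{\eta^2V/|S|^2}{(1+x)^2}\le\frac{x\bar e/(2\alpha)+\bar e^2/\sigma^2}{(1+x)^2}\le\frac{\delta(1+2x)}{(1+x)^2}\le\delta .$$
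So in both cases of Step 1,
$$\cos\angle(S,e)\le\rho_1:=\sqrt{\delta/(1+\delta)} .$$

*Step 4: the rank-one term.* Let $\Theta'=E[BUU^\top]$. The Cauchy–Schwarz inequality and $B\le q/4$ give
$$\Theta'\preceq\Theta_0\preceq(1+r)\Theta' .$$
Evaluate both forms at the sum and the difference of the two coordinate vectors, normalized with respect to $\Theta_0$. As in Wielandt's inequality,
$$\frac{1+\rho}{1-\rho}\le(1+r)\frac{1+\rho_1}{1-\rho_1}=\big(\sqrt{1+2r}+\sqrt r\big)^2 .$$
Let $N=4\alpha(\alpha-1)$. Theorem 2(i) says that $N>3r/2$. By concavity of the square root,
$$\sqrt{1+2r}+\sqrt r\le\sqrt{1+3r/2}+\sqrt{3r/2}<\sqrt{1+N}+\sqrt N .$$
Thus $\rho<\sqrt{N/(1+N)}$, which is the claim. □

**Proof of Theorem 2 (ii)** Let $p_j$ and $v_j$ be the mean and variance of $1/t$ under $\pi_j$, and put $\Pi=\mathrm{diag}(p_1,p_2)$. Differentiating (6) at zero gives
$$\mathcal N:=\int x^{-1}\nu(dx)=\Pi\Theta_0^{-1}\Pi+\mathrm{diag}(v_1,v_2)/m_0 .$$
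Since $\nu$ is supported in $[c,C]$,
$$L(f_\lambda)=L(1)-2\lambda(k-k_0)^\top\mathcal Nk+O(\lambda^2).$$
Put $x_1=\gamma p_1\sqrt{(\Theta_0^{-1})_{11}}$ and $x_2=\sigma p_2\sqrt{(\Theta_0^{-1})_{22}}$, both at least $c$. The term involving $v_1,v_2$ contributes a nonnegative amount because $\alpha>1$. By Lemma 4,
$$(k-k_0)^\top\mathcal Nk\ge\alpha(\alpha-1)x_1^2-(2\alpha-1)\rho\,x_1x_2+x_2^2\ge c .$$
This proves the claim for $\hat\beta^\lambda$.

For $\tilde\beta^\lambda$, it suffices to show that for each $\varepsilon>0$ and all small fixed $\lambda$, whp $\|\tilde\beta^\lambda-\hat\beta^\lambda\|\le C\varepsilon\lambda$. Let $\mathbf x=GK^{-1}M\hat b$, which equals $XH^{-1}\hat\beta$ up to the signs of its entries. Put $\Psi_t=\|(|\mathbf x|-t)_+\|_n$.

We have $\hat\beta^\lambda-\hat\beta=-\lambda H^{-1}\hat\beta+O(\lambda^2)$. The Taylor remainder of $\mu$ at an increment $h$ is at most $\min(h^2,|h|)$. So, for $t\ge1$, the gradient of the penalized objective at $\hat\beta^\lambda$ has norm at most $C(\lambda^2t^2+\lambda\Psi_t)$. By the strong convexity in Lemma 1(b), it remains to find a fixed $t$ with $\Psi_t\le2\varepsilon$ whp.

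Condition on $(\hat b,\mathbf U)$. Let $\mathcal E$ be the event that $\|\Xi\|\le C\sqrt n$ and the conclusions of Lemma 1(b) hold. By Lemmas 1 and 2, $P_1(\mathcal E)\to1$ in probability.

Let $K_{-i}$ omit the $i$th summand of $K$. Obtain $K^{(i)}$ from $K_{-i}$ by setting row $i$ of $\Xi$ to zero in (11). The off-diagonal part of column $i$ of $\Omega^{1/2}$ has norm at most $C/\sqrt n$. So $\|K_{-i}-K^{(i)}\|\le C/\sqrt n$ on $\mathcal E$. There, by Sherman–Morrison and (11),
$$|x_i|\le|g_i^\top K_{-i}^{-1}M\hat b|\le|g_i^\top(K^{(i)})^{-1}M\hat b|+C\le C(1+\|\mathbf U_i\|+|\zeta_i|).$$
Here $\zeta_i$ is the component of row $i$ of $\Xi$ along $E_2^\top(K^{(i)})^{-1}M\hat b$. That vector does not depend on row $i$, so $\zeta_i$ is standard normal under $P_0$.

By Lemma 1(a), the squares $\|\mathbf U_i\|^2$ are uniformly integrable under the empirical law. Markov's inequality and (12) therefore give a fixed $t$ for which $\mathcal A_1=\mathcal E\cap\{\Psi_t\le\varepsilon\}$ has $P_1(\mathcal A_1)\ge1/2$ whp. By (12) again, $P_0(\mathcal A_1)\ge c$.

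On $\mathcal E$, the function $\Psi_t$ is $C/\sqrt n$-Lipschitz in $\Xi$, by the resolvent identity. So $\mathcal A_2=\mathcal E\cap\{\Psi_t>2\varepsilon\}$ lies at distance at least $c\varepsilon\sqrt n$ from $\mathcal A_1$. Gaussian concentration gives $P_0(\mathcal A_2)\to0$, and then (12) gives $P_1(\mathcal A_2)\to0$. □

**Proof of Theorem 3** (i) The second equation in (4) can be written as $\chi_\lambda m_\lambda=\kappa(1-\lambda a_2)$. Limit (13) extends to $\lambda=0$ because $H\succeq cI$ whp. With Lemma 1(a), these facts give $\hat\chi_\lambda\to\chi_\lambda$, and then $\hat\sigma\to\sigma$.

Next,
$$E\omega^2=\alpha^2\gamma^2+\sigma^2,\qquad E\omega=\alpha\gamma\,E[Z\tanh(\gamma Z/2)].$$
The last expectation is continuous and strictly increasing in $\gamma$. So $\hat k_1,\hat\gamma,\hat\alpha$ and $\hat\Theta_\lambda$ are well defined whp and consistent.

By the proof of Theorem 1, $F^\top\hat\beta^\lambda\to o:=\Gamma(\lambda)k$. Thus $\beta^\top\hat\beta^\lambda\to\gamma o_1$ and $\hat\beta^\top\hat\beta^\lambda\to k^\top o$. The second row of $\Gamma(\lambda)^{-1}o=k$ reads
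$$\lambda(\Theta_\lambda^{-1}o)_2+\frac{\chi_\lambda}{\kappa a_2}\,o_2=\sigma .$$
So $o$ solves the limit of system (7). The determinant of the limiting system is analytic on $[0,\infty)$ and positive at zero. Its zeros therefore form a discrete subset of $(0,\infty)$. Away from them, $\hat o(\lambda)\to o$.

(ii) Fix $J$. Indices with zero limiting determinant are discarded whp. By (i), criterion (8) equals
$$\|f(H)\hat\beta-\beta\|^2-\|\beta\|^2+o_P(1),$$
uniformly over the feasible set.

Choose a continuous $f:[c,C]\to(0,1)$ with $L(f)<L^*+\varepsilon/3$. The rationals outside the exceptional set are dense. So $f$ can be approximated uniformly by a finite combination $f^\circ$ of the corresponding $f_{s_j}$, with values in $[0,1]$ on $[c,C]$ and $L(f^\circ)<L^*+2\varepsilon/3$. For large $J$, the filter $f^\circ$ is feasible whp. Theorem 1 and the minimality of $\hat f_J$ give the error bound.

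Finally, $L^*\le\inf_{\lambda>0} L(f_\lambda)$ because $0\le f_\lambda\le1$, and $\inf_{\lambda>0} L(f_\lambda)<L(1)$ by Theorem 2(ii). □
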